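# HIERARCHICAL PLANNING OF ACYCLIC JOB SHOPS: THRESHOLDS FOR ASYMPTOTIC OPTIMALITY AND FOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the two-stage job shop design problem, machines are bought for a number of work centers, and the jobs are scheduled once their processing times have been revealed. The objective is machine cost plus expected schedule length. We consider acyclic shops, in which no job visits a center twice, with $N$ operations and an arbitrary joint distribution with finite means. We describe a randomized heuristic that starts from a solution of the usual aggregate model. It is asymptotically optimal if the expected length of the longest job and the cost of $\sqrt{\log N}$ machines at every center are both negligible against the aggregate optimum. With other parameter values it is always within a factor $O((\log N/\log\log N)^{1/4})$ of the optimum.

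For distributions given as lists of scenarios, the heuristic runs in expected polynomial time, and both results are essentially best possible. Unless NP has randomized quasi-polynomial algorithms, no polynomial heuristic allows $\sqrt{\log N}$ to be replaced by a function of smaller order, and none achieves the ratio $(\log N)^{1/4}/(\log\log N)^2$.

KEY WORDS & PHRASES: *two-stage stochastic programming, job shop design, hierarchical planning, asymptotic optimality, worst case analysis, hardness of approximation*

## 1. INTRODUCTION

The capacity of a job shop has to be fixed before its workload is known. A *hierarchical planning system* does this in two steps. At the *aggregate* level, it chooses the numbers of machines from a model that ignores sequencing. At the *detailed* level, it schedules the work that has materialized.

Dempster, Fisher, Jansen, Lageweg, Lenstra and Rinnooy Kan [2;3] proposed to treat such a system as a heuristic for a stochastic program. In [3] they established asymptotic optimality for jobs that consist of a single operation and have independent, identically distributed lengths with finite variance. They also raised the question of general conditions under which asymptotically optimal heuristics exist. A framework for such analyses was developed in [10].

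The proofs in [3] use the fact that list scheduling [6] nearly attains the aggregate lower bound. This fails for jobs with several operations. Consider an *acyclic* shop, in which no job visits a center twice, with $N$ operations and one machine per center. For unit processing times the bound can still be attained within a constant factor [9]. For arbitrary processing times, Feige and Scheideler [5] showed that the worst case factor is $\log N$, up to powers of $\log\log N$. Mastrolilli and Svensson [11] obtained a nearly matching hardness result; see [15] for recent work on flow shops.

These results do not settle the design problem, because a planner can buy additional machines. The best general guarantee that we can derive from the literature is $O(\log N/\log\log N)$. It follows from the random delay technique of Shmoys, Stein and Wein [14]. The same technique gives asymptotic optimality when jobs are short and $\log N$ machines at every center have negligible cost.

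We determine what polynomial heuristics can achieve for acyclic shops, with no assumption of independence. There are two thresholds.

The first concerns *asymptotic optimality*. Our heuristic is asymptotically optimal if the expected length of the longest job and the cost of $\sqrt{\log N}$ machines at every center are negligible against the aggregate optimum. No function of smaller order will do, for any polynomial heuristic.

The second concerns *worst case performance*. If the aggregate decision is multiplied by a safety factor of order $(\log N/\log\log N)^{1/4}$, the total cost is within the same order of the optimum. This is also the exact order of the worst case error of the aggregate model. No polynomial heuristic, hierarchical or not, can improve the exponent $1/4$.

Both impossibility statements refer to distributions given as lists of scenarios. They assume that NP does not have randomized quasi-polynomial algorithms.

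Section 2 presents the model and the positive results. Section 3 describes the scheduling heuristic. It adopts the successive refinement of random delays from [9;5], and it collects the work that does not fit into rounds on reserve machines. Section 4 constructs shops in which extra machines are of little help. The use of operations with widely different frequencies comes from [5;11]. Our construction ties all frequencies together within each job, and its analysis covers arbitrary purchases. Section 5 derives the hardness results, and Section 6 lists the remaining questions.

The Appendix states the results (A1)–(A4) that we quote from the literature. A tilde marks the random vector of processing times. We write $\log$ for the binary logarithm and $\ell=\log N$. All constants implied by $O$ and $\Omega$ are absolute.

## 2. THE AGGREGATE LEVEL

At the first stage, one buys $m_i\ge1$ identical machines for each *work center* $i$, at a cost $c_i>0$ per machine. Each *job* is a given sequence of *operations*, $N$ in all. Each operation requires a given center, and the operations of a job require distinct centers. The vector $\tilde p$ of nonnegative processing times has an arbitrary distribution with finite means.

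At the second stage, a realization $p$ is revealed. Each operation $o$ must then be processed without interruption for $p_o$ time units on one machine of its center, after its predecessor in the job has been completed. Let $C^*(m,p)$ be the minimum schedule length. The problem is to attain

$$z^*=\min_m\Big\{\sum_i c_im_i+EC^*(m,\tilde p)\Big\}.$$

Let $P_i=P_i(p)$ be the total processing time, or *load*, at center $i$. Let $D=D(p)$ be the largest total processing time of a job. The aggregate model replaces $C^*$ by the lower bound

$$C^{LB}(m,p)=\max\{D,\ \max_i P_i/m_i\}.$$

We put $z^{LB}(m)=\sum_i c_im_i+EC^{LB}(m,\tilde p)$, $LB=\min_m z^{LB}(m)$ and $\bar c=\sum_i c_i$. Then $\bar c\le LB\le z^*$.

Our heuristic starts from any positive integer vector $m^{LB}$ with

$$z^{LB}(m^{LB})\le LB+\bar c.$$

If the distribution is given as a list of scenarios, such a vector is found by linear programming. We may restrict $m_i$ to $[1,N]$, since $P_i\le ND$. Drop integrality, and replace $1/m_i$ by a variable $y_i$ subject to $y_i\ge 2/a-m_i/a^2$ for $a=1,\dots,N$. The result is a relaxation, and its constraints imply $y_i\ge1/\lceil m_i\rceil$. It therefore suffices to round an optimal solution up.

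The heuristic then buys additional machines as prescribed by the following theorem, which is proved in Section 3.

**THEOREM 1.** *Let $N$ be sufficiently large. Let $\alpha>1$, $\mu\ge2$ and the integer $k$ satisfy*

$$\alpha,\mu,k\le\ell,\qquad \ell^{31}\le\alpha^k\le N^{1/4},$$

*and put $\theta=\min\{1,\mu/k\}$. For every $m$ and $p$, a randomized algorithm finds in expected polynomial time a schedule that uses at most*

$$\alpha m_i+360k\,(1+2m_i/\mu)$$

*machines at each center $i$ and has length at most*

$$\Big(1+\frac1\ell\Big)\Big(1+\frac{4\theta\ell}{k^2\log\alpha}\Big)\big(C^{LB}(m,p)+D\big).$$

The number of machines does not depend on $p$, so they can be bought at the first stage. We take $m=m^{LB}$ and denote the expected total cost by $z^H$. Different parameter values give the two positive results. The first applies to sequences of instances that satisfy the following condition.

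**ASSUMPTION A.** $N\to\infty$, $\ ED/LB\to0$, and $\ \bar c\sqrt\ell/LB\to0$.

**THEOREM 2.** *If $N$ is sufficiently large and $\beta=\bar c\sqrt\ell/LB\le1$, the parameters can be chosen so that*

$$\frac{z^H}{z^*}\le\frac{z^H}{LB}\le1+O\Big(\frac{ED}{LB}+\sqrt\beta+\ell^{-1/5}\Big).$$

*In particular, $z^H/z^*\to1$ under Assumption A.*

*Proof.* Write $Z=z^{LB}(m^{LB})$, so that $LB\le Z\le(1+\beta)LB$. Take

$$\varepsilon=\max\{(\bar c\sqrt\ell/Z)^{1/2},\ \ell^{-1/5}\},\quad \alpha=1+\varepsilon,\quad k=\lceil\sqrt\ell/\varepsilon\rceil,\quad \mu=k/\varepsilon.$$

We have $\varepsilon\le1$ and hence $\log\alpha\ge\varepsilon$. Also $\mu\le2\ell^{9/10}$ and $2^{\sqrt\ell}\le\alpha^k\le e^{\sqrt\ell+1}$, so Theorem 1 applies.

The machines cost at most $(1+721\varepsilon)\sum_i c_im_i^{LB}+360k\bar c$, where $k\bar c\le2\varepsilon Z$. The schedule length is at most $(1+1/\ell)(1+4\varepsilon)(C^{LB}+D)$. Taking expectations gives $z^H\le(1+O(\varepsilon))Z+O(ED)$. $\square$

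In the identical machine model of [3], $\bar c$ is constant, $LB$ grows as $\sqrt N$, and $ED=o(\sqrt N)$. Assumption A therefore holds there. The second result needs no such assumption.

**THEOREM 3.** *For every instance with $N$ sufficiently large, the parameters can be chosen so that*

$$\frac{z^H}{z^*}\le\frac{z^H}{LB}=O\Big(\Big(\frac{\log N}{\log\log N}\Big)^{1/4}\Big).$$

*Proof.* Take $\mu=2$ and $\alpha=k=\lceil(\ell/\log\ell)^{1/4}\rceil$. Center $i$ receives at most $721k\,m_i^{LB}$ machines. The schedule length is at most $4(1+8\ell/(k^3\log k))C^{LB}=O(k)\,C^{LB}$. Hence $z^H=O(k)\,z^{LB}(m^{LB})=O(k)\,LB$. $\square$

## 3. THE DETAILED LEVEL

The scheduling heuristic fixes the starting times by random delays on successively finer scales. The local lemma prevents too many operations of similar length from meeting at a center. It cannot prevent an accumulation of operations of very different lengths. Where long operations have accumulated, the shorter ones therefore receive waiting time, which allows them to be regrouped. Any one job meets so few accumulations that this waiting time is negligible.

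Let $T=C^{LB}(m,p)$, which we may assume to be positive. Distribute the operations of center $i$ over new centers, opening a further one whenever the load would exceed $\mu T$. Since no operation is longer than $T$, at most $1+m_i/(\mu-1)\le1+2m_i/\mu$ centers are opened. It thus suffices to schedule a shop in which $D\le T$ and all $P_i\le\mu T$, using $\alpha P_i/T+360k$ machines at center $i$.

Put $R=\lfloor\alpha^k\rfloor\ge\ell^{30}$, $W_g=R^g$ and $\eta=R^{-1/3}$. Let $G$ be the least integer with $W_G\ge NR^3$. Then $W_G\le N^2$ and

$$G\le\frac{2\ell}{\log R}\le\frac{4\ell}{k\log\alpha}\le\ell .$$

Rescale time so that $T=W_G$. Round each processing time up to a positive multiple of $W_2$, which adds at most $T/R$ in total.

An operation has *level* $l$ if $W_{l-1}\le p_o<W_l$, so that $3\le l\le G+1$. Let $\lambda_{il}T$ be the total length of the operations of level $l$ at center $i$. Put $\lambda^+_{ih}=\sum_{l\ge h}\lambda_{il}\le2\mu$.

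Let $x_o$ be the total length of the operations that precede $o$ in its job. The operations of one job with the same value of $\lfloor x_o/W_{g+1}\rfloor$ form a *$g$-block*. The initial tentative starting times are

$$t_{G+1}(o)=x_o+\sum_{g=1}^G2W_g\lfloor x_o/W_{g+1}\rfloor .$$

Passes $g=G,G-1,\dots,1$ will produce times $t_g(o)$. The *planned interval* of $o$ is $[t_1(o),t_1(o)+p_o)$.

For $3\le h\le G+1$, an *$h$-frame* is an interval $[a,a+W_{h-2})$ with $a$ a multiple of $W_{h-2}$. An operation of level at least $h$ *touches* this frame if $[t_{h-1}(o),t_{h-1}(o)+p_o)$ meets $[a-2W_{h-2},a+2W_{h-2})$. The frame is *crowded at $i$* if it is touched by at least $\alpha\lambda^+_{ih}+11k$ operations of center $i$.

Pass $g$ consists of three steps.

*Step 1.* An operation $o$ of level $g-3$ is *padded* if, for some $h\ge g+6$, the interval $[t_{g+1}(o),t_{g+1}(o)+2W_g]$ meets an $h$-frame that is crowded at the center of $o$. The run *fails* if more than $R/3$ operations of some $g$-block are padded in this pass.

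*Step 2.* Each $g$-block receives a delay $\xi\in\{0,\dots,W_g-1\}$, chosen as in Lemma 1 below. For each operation $o$ of the block, set

$$t_g(o)=t_{g+1}(o)+\xi+(2n_o+\chi_o)W_{g-2}.$$

Here $n_o$ counts the earlier operations of the block that are padded in this pass, and $\chi_o\in\{0,1\}$ indicates whether $o$ is padded in this pass.

*Step 3.* Consider every center $i$, every level $l\le G-2$, and every interval of length $W_{l+1}+4W_l$ with integer endpoints. The run fails if the operations of that center and level with $t_g(o)$ in the interval have total length greater than $(\lambda_{il}+\eta)W_{l+1}$.

As long as the run has not failed,

$$0\le t_g(o)-t_{g+1}(o)<W_g+W_{g-1},\qquad 0\le t_1(o)-t_{g+1}(o)\le2W_g. \tag{1}$$

Give a padded operation of level $l$ a *margin* of $W_{l+1}$ on either side. If $o'$ immediately follows $o$ in a job, then after every pass

$$t_g(o')\ge t_g(o)+p_o+(\text{margin of }o)+(\text{margin of }o'). \tag{2}$$

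Indeed, within a $g$-block, Step 2 inserts exactly the new margins. Between two $g$-blocks, the initial times contain a gap of at least $2W_g$ reserved for pass $g$. At least $W_g-W_{g-1}\ge2W_{g-2}$ of it remains.

**LEMMA 1.** *The delays can be chosen in expected polynomial time so that the following hold.*

*(a) Given the earlier passes, any $r$ distinct $g$-blocks receive prescribed delays with probability at most $((1+1/R)/W_g)^r$.*

*(b) If the run does not fail, no time lies in more than $\alpha\lambda_{il}+37k$ planned intervals of level $l$ at center $i$.*

*Proof.* Let $\zeta_1,\dots,\zeta_G$ be independent, with $\zeta_g$ uniform on the integers in $[0,W_g+W_{g-1})$. Fix $i$, $l$ and a multiple $t$ of $W_{l-2}$, and put $g_0=\min\{l+2,G+1\}$. For $l-1\le g\le g_0$ and each operation $o$ of level $l$ at $i$, define

$$\pi_g(o)=P_\zeta\{t-p_o-3W_{l-2}<t_g(o)+\zeta_{g-1}+\dots+\zeta_{l-1}\le t\},$$

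$$Z_g=\prod_o\big(1+(\alpha-1)\pi_g(o)\big).$$

The operations with $\pi_{g_0}(o)>0$ have total length at most $(\lambda_{il}+\eta)W_{g_0-1}$. This follows from Step 3 if $l\le G-2$, and is trivial otherwise. There are thus at most $R^3$ of them. Each satisfies $\pi_{g_0}(o)\le(1+3/R)p_o/W_{g_0-1}$, so

$$\ln Z_{g_0}\le(\alpha-1)(\lambda_{il}+2\eta).$$

By (1), $\pi_{g+1}(o)=0$ implies $\pi_g(o)=0$.

Consider pass $g$ and a level $l\in\{g-1,g,g+1\}$. Suppose first that the delays are independent and uniform. The operations at $i$ belong to distinct jobs, so their increments are independent. Each increment takes any value with at most $1+1/R$ times the probability that $\zeta_g$ does. Bernoulli's inequality gives $EZ_g\le Z_{g+1}^{1+1/R}$.

For each $(i,l,t)$, declare the event $Z_g>R^{12}EZ_g$ to be bad. It has probability at most $R^{-12}$ and depends on at most $R^3$ delays. A $g$-block has at most $R^3$ operations of level at least $g-1$. Each has $\pi_{g+1}(o)>0$ for at most $R^4$ values of $t$. Hence a delay affects at most $R^7$ bad events.

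We choose the delays by (A3), with $x=R^{-11}$ and $d=R^{10}$. All bad events are avoided, and (a) follows from $(1-x)^{-R^7}\le1+1/R$. All times are integers of order at most $N^2$, so the bad events can be listed and tested in polynomial time.

Finally, $Z_{l-1}=\alpha^n$, where $n$ counts the operations with $t-p_o-3W_{l-2}<t_{l-1}(o)\le t$. At most three passes are involved, so

$$n\ln\alpha\le(1+1/R)^3\big((\alpha-1)(\lambda_{il}+2\eta)+36\ln R\big).$$

Since $\alpha-1\le\alpha\ln\alpha$ and $\ln R\le k\ln\alpha$, we obtain $n\le\alpha\lambda_{il}+37k$. Given any time, round it up to a multiple $t$ of $W_{l-2}$. By (1), every operation of level $l$ at $i$ whose planned interval contains the given time is counted in $n$. $\square$

Padding depends on the positions of other jobs. The next lemma shows that the delays make this dependence harmless.

**LEMMA 2.** *Let $o_1,\dots,o_r$ belong to distinct jobs, let $I_1,\dots,I_r$ be sets of integers, and let $g\le G$. The probability that Step 2 of pass $g$ is carried out and that $t_g(o_a)\in I_a$ for all $a$ is at most*

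$$\prod_{a=1}^r(1+3G/R)\,|I_a|/T.$$

*Proof.* Given the past, the joint distribution of the $r$ increments in a pass $g'$ is pointwise at most $(1+1/R)^{2r}$ times that of $r$ independent copies of $\zeta_{g'}$. This follows from Lemma 1(a) and (1). We may therefore replace all increments by independent copies of the $\zeta$'s, at the expense of a factor $(1+1/R)^{2Gr}\le(1+3G/R)^r$. The bound then follows from the copies of $\zeta_G$ alone. $\square$

**LEMMA 3.** *A run fails with probability at most $1/2$.*

*Proof.* Consider a test in Step 3, and give operation $o$ the weight $p_o/W_l$. By Lemma 2, (A1) applies with $a=(\lambda_{il}+\eta/2)R\le3\ell R$ and $y=\eta R/2$. The test fails with probability at most $\exp(-R^{1/3}/(36\ell))$. There are at most $N^4$ relevant tests.

Next, suppose that a $g$-block causes failure in Step 1. We first show that its operations of level $g-3$ lie close together. All operations between two of them have level at most $g+1$. Only padding in passes $g'\le g+4$ has therefore changed their distance, and their times $t_{g+1}$ differ by at most

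$$W_{g+1}+2GW_g+\sum_{g'\le g+4}W_{g'-1}\le2W_{g+3}.$$

For each $h\ge g+6$, the intervals examined in Step 1 consequently meet at most two $h$-frames. The operations of the block require distinct centers. Hence a single $h$-frame is crowded at $R/(6G)$ or more of these centers.

At each such center $i$, select $n_i=\lceil\alpha\lambda^+_{ih}+11k\rceil\le3\ell^2$ operations that touch the frame. By (2), at most two operations of any job touch it. We can thus greedily retain $r=\lceil\ell\rceil$ centers whose selected operations all belong to distinct jobs.

Fix a frame and $r$ centers, and let $u=10k$. Let $X$ be the number of ways to choose $u$ touching operations at each of these centers, all from distinct jobs. An operation touches the frame for at most $(1+4/R)p_o$ values of $t_{h-1}(o)$. Lemma 2 gives

$$EX\le\prod_i(\lambda^+_{ih}+\eta)^u/u!.$$

In the situation just described, however,

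$$X\ge\prod_i\binom{n_i}{u}\ge\prod_i(\alpha\lambda^+_{ih}+k)^u/u!.$$

Since $k\ge\alpha\eta$, this situation has probability at most $\alpha^{-ur}\le R^{-10r}$.

The block has at most $R^5$ operations of level $g-3$, so the centers can be chosen in at most $R^{5r}$ ways. There are at most $N^4$ choices of $g$, $h$, the block and the frame. The union bound completes the proof. $\square$

*Proof of Theorem 1.* Repeat the run until it succeeds. All planned intervals and margins then lie in $[0,T_0]$, where $T_0=(1+1/\ell)(T+D)$.

Call an operation of level $l$ *hot* if, for some $h\ge l+9$, its time $t_1(o)$ lies in an $h$-frame that is crowded at its center. Otherwise call it *cold*. By (1), every hot operation is padded. Its *cell* is the interval $[aW_{l+1},(a+1)W_{l+1})$, with $a$ an integer, that contains $t_1(o)$. By (2), it may be processed anywhere in its cell without disturbing the order of its job.

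Cold operations keep their planned intervals. The hot operations of level $l$ at center $i$ in one cell have total length at most $(\lambda_{il}+\eta)W_{l+1}$. Pack them greedily onto $\lfloor\lambda_{il}\rfloor$ machines, within the cell but avoiding its first $W_l$ time units. Use two more machines if $\lambda_{il}\ge\mu/k$, which happens for at most $2k$ levels.

Each machine receives at least $W_{l+1}-2W_l$ units of work, unless no operations remain. Nothing is left over if $\lambda_{il}\ge\mu/k$. Otherwise, at most $(\theta+2\eta)W_{l+1}\le2\theta W_{l+1}$ is left over.

We count the operations placed so far that occupy center $i$ at a time $t$. Let $o$ be a cold one of lowest level $l$, and let $h=l+9$. If $h\le G+1$, the $h$-frame containing $t_1(o)$ is not crowded. By (1), it is touched by every operation of level at least $h$ that is planned at time $t$. Applying Lemma 1(b) to the levels $l,\dots,l+8$, we find at most $\alpha\lambda^+_{il}+344k$ cold operations.

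Every hot operation in process at time $t$ has a level $l'<l$. For if $l\le l'$, then $o$ would start in the cell of that operation, because $t$ lies at least $W_{l'}$ after the beginning of the cell. Then $o$ would be hot too. The hot operations thus occupy at most $\sum_{l'<l}\lambda_{il'}+4k$ machines. The total is at most $\alpha P_i/T+349k$, and this bound also holds if there is no cold operation.

For each level $l$ and each cell, combine the leftover operations of all centers into a *round*. With three machines at every center, list scheduling completes a round in time $\theta W_{l+1}$. We add $k$ such sets of reserve machines, which keeps the number of machines below $\alpha P_i/T+360k$.

Regard the placed operations and the rounds as *tasks*. Each task has an interval, that of a round being its cell. Let one task precede another if its interval ends no later than that of the other begins. Start each placed operation as soon as its predecessors are completed. Start each round as soon as, in addition, a reserve set is free.

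The order within each job is respected. Placed operations that now run simultaneously have pairwise intersecting intervals. These intervals have a common point, so the bound on the number of machines remains valid.

To bound the length, we use Graham's argument [6]. Trace a chain back from the last task, always taking the predecessor that was completed last. The intervals along the chain are disjoint, so its tasks take at most $T_0$ in total. Whenever no task of the chain is in process, a round is waiting and all $k$ reserve sets are busy. The rounds of one level take at most $\theta T_0$ in total. The length is therefore at most $T_0(1+\theta G/k)$, as required. $\square$

## 4. DIFFICULT SHOPS

All negative results come from one construction. Let $s\ge64$ and $L=4^J\ge256$, with $s$ and $J$ integers. Let $V$ be a set of *vertices*, and let $\mathcal F$ be a nonempty family of *edges* $e=(e_1,\dots,e_s)\in V^s$. Vertices within an edge, and edges within the family, may be repeated.

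Put $L_w=L/2^w$. A *frequency* is a triple $(w,b,a)$ with $0\le w<J$, $1\le b\le s$ and $0\le a<L_w$. Number the frequencies $\nu=1,\dots,d$ in lexicographic order, so that $d<2sL$. Define

$$\Delta=sJ|\mathcal F|L^s,\qquad B=\Delta^3,\qquad f_\nu=B^{2(d-\nu)+1}\quad(0\le\nu\le d),$$

$$u_\nu=Bf_\nu\quad(1\le\nu\le d),\qquad U=\Delta f_0,\qquad \Gamma=200\Delta(df_0)^2 .$$

There is a *shared center* $(e,S,\gamma)$ for each edge $e$, each $S\in\{0,\dots,L-1\}^s$ and each *copy* $\gamma\in\{1,\dots,\Gamma\}$.

Each vertex $x$ has $\Delta$ *cohorts*, numbered $0,\dots,\Delta-1$, of $\Gamma$ jobs each. A job contains $f_0$ *clock operations* of length $\Delta$, each on a *private center* of its own. After clock operation number $h$, the job makes a *$\nu$-visit* for each $\nu=d,d-1,\dots,1$ such that $u_\nu$ divides $h$.

For $\nu=(w,b,a)$, a $\nu$-visit to copy $\gamma$ consists of one operation of length $2^{-w}u_\nu$ at each center $(e,S,\gamma)$ with

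$$e_b=x,\qquad S_b\equiv a\pmod{L_w}.$$

The pairs $(e,S)$ are taken in a fixed order.

For each cohort number and each pair $(\nu,h)$, an independent uniform permutation assigns the $\Gamma$ jobs to the $\Gamma$ copies. All vertices use the same permutations. If some job visits a copy twice, we *discard* the copy by deleting all operations at its centers. The resulting shop is acyclic.

Let $\Delta_\nu$ be the number of operations in a $\nu$-visit of $x$. Since $\sum_\nu\Delta_\nu\le\Delta$, every job has length at most $2U$. A shared center that is not discarded receives load $2^{-w}U$ from each pair $(w,b)$. Its load thus lies between $sU$ and $2sU$. Moreover,

$$\log N=O\big(\log|V|+sL(s\log L+\log|\mathcal F|)\big). \tag{3}$$

**LEMMA 4.** *With probability at least $0.98$, both of the following hold.*

*(a) At most $\Gamma/4$ copies are discarded.*

*(b) Fix any $\nu$, and select any set of consecutive $\nu$-visits in each job of a vertex, before discarding. If $v\ge8\Delta^2\Gamma$ visits are selected in all, then at least $3\Gamma/4$ copies each receive $v/(4\Gamma)$ or more of them.*

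*Proof.* A job makes at most $df_0$ visits, and two of them go to the same copy with probability $1/\Gamma$. The expected number of discarded copies is at most $\Delta(df_0)^2/2=\Gamma/400$. Hence (a) fails with probability at most $0.01$.

If (b) fails, some set of $\Gamma/4$ copies receives fewer than $v/16$ selected visits, whereas $v/4$ are expected. For a fixed set and selection, (A2) bounds this probability by $e^{-v/16}\le e^{-\Delta^2\Gamma/2}$. There are at most $d\,2^\Gamma(f_0+1)^{2\Delta\Gamma}$ choices. This number is below $e^{\Delta^2\Gamma/4}$, because $\ln(f_0+1)\le12sL\ln\Delta$ and $\Delta\ge L^s$. $\square$

We assume from now on that (a) and (b) hold. The jobs of one vertex are easy to schedule if each frequency has its own machine.

**LEMMA 5.** *The jobs of a vertex $x$ can be completed by time $4U$, using one machine at each private center and $J\cdot|\{b:e_b=x\}|$ machines at each center $(e,S,\gamma)$.*

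*Proof.* Put $y_{d+1}=\Delta$ and $y_\nu=y_{\nu+1}+\Delta_\nu+1$, so that $\Delta\le y_\nu\le3\Delta$. Clock operations start as early as possible. A job of cohort $r$ starts each $\nu$-visit at the first possible time congruent to $ru_\nu$ modulo $y_\nu u_\nu$. It allots a slot of length $u_\nu$ to each operation of the visit, whether deleted or not.

Jobs of one cohort move together through distinct copies. Different cohorts reach a given center at frequency $\nu$ in different slots. One machine per center and frequency is therefore enough.

Put $u_0=f_0$. Divide the clock operations of a job into consecutive groups of $u_{\nu-1}$. Such a group, with its visits of frequency at least $\nu$, is a *$\nu$-stretch*. We claim that a $\nu$-stretch takes at most $(y_\nu+1)u_{\nu-1}$. This is clear for $\nu=d+1$.

A $\nu$-stretch consists of $n=u_{\nu-1}/u_\nu\ge B$ repetitions of a $(\nu+1)$-stretch followed by a $\nu$-visit. By induction and the definition of $y_\nu$, consecutive $\nu$-visits in it start at most $y_\nu u_\nu$ apart. Including the wait for the first one, it takes at most $(n+1)y_\nu u_\nu\le(y_\nu+1)u_{\nu-1}$. This proves the claim. The whole job is a $1$-stretch and takes at most $(3\Delta+1)f_0\le4U$. $\square$

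Now fix any schedule of length at most $LU/128$. In this section, a *$\nu$-frame* is an interval $[af_\nu,(a+1)f_\nu)$ with $a$ an integer. Let $t$ be uniform on $[0,LU/128)$.

Let $q^x_\nu$ be the number of clock operations of vertex $x$ that start in the $\nu$-frame of $t$, divided by $\Gamma f_\nu$. This is the local speed of $x$. The sequence $q^x_0,\dots,q^x_d$ is a martingale with values in $[0,1]$ and mean $128/L$.

Let $\nu_w$ be the number of frequencies with first coordinate less than $w$, and put $\tau_w=16\cdot4^w/L$. For $w<J$, call a $\nu_w$-frame $\varphi$ *steady for $x$* if

$$P\{q^x_\nu\ge\tau_w\mid t\in\varphi\}\ge1/16\qquad\text{for all }\nu_w\le\nu<\nu_{w+1}.$$

A schedule can avoid steadiness only by concentrating its work further and further. The bound on the speed limits this.

**LEMMA 6.** *For some $w<J$, some $\nu_w$-frame is steady for at least $|V|/L^2$ vertices.*

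*Proof.* Fix $x$ and omit it from the notation. Let $\sigma_w$ be the probability that the $\nu_w$-frame of $t$ is steady. Put $a_w=E[q_{\nu_w};\,q_{\nu_w}\ge4\tau_w]$. Then $a_0\ge64/L$ and $a_J=0$.

Suppose that $\varphi$ violates the definition of steadiness at $\nu$. Since $4\tau_{w+1}=16\tau_w$, Jensen's inequality gives

$$E[\min\{q_{\nu_{w+1}},4\tau_{w+1}\}\mid\varphi]\le E[\min\{q_\nu,16\tau_w\}\mid\varphi]\le2\tau_w .$$

If also $q_{\nu_w}\ge4\tau_w$ on $\varphi$, it follows that

$$E[q_{\nu_{w+1}};\,q_{\nu_{w+1}}\ge4\tau_{w+1}\mid\varphi]\ge q_{\nu_w}/2.$$

Hence $a_w\le\sigma_w+2a_{w+1}$, and so $\sum_w2^w\sigma_w\ge64/L$. As $\sum_w2^w<L$, there is a $w$ for which the average of $\sigma_w$ over the vertices is at least $1/L^2$. Averaging over the frames proves the lemma. $\square$

Let $m(e)$ be the average number of machines at the centers $(e,S,\gamma)$, taken over all $S$ and $\gamma$.

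**LEMMA 7.** *If a schedule of length at most $LU/128$ exists, then there is a set $A\subseteq V$ with $|A|\ge|V|/L^2$ such that $m(e)\ge s/64$ for every edge $e\in A^s$.*

*Proof.* Take $w$ and $\varphi$ from Lemma 6, and let $A$ be the set of vertices for which $\varphi$ is steady. Fix an edge $e\in A^s$. Draw $t\in\varphi$ and a copy $\gamma$ uniformly and independently.

For given $b$ and $S$, consider the frequency $\nu=(w,b,S_b\bmod L_w)$. Let $Y_b(S)$ be the number of operations of this frequency at $(e,S,\gamma)$ that are in process throughout the $\nu$-frame of $t$. Clearly,

$$\sum_{b=1}^sY_b(S)\le m_{(e,S,\gamma)}. \tag{4}$$

Consider a $(\nu-1)$-frame on which $q^{e_b}_{\nu-1}\ge\tau_w$. A job that starts $j$ clock operations in this frame carries out at least $j/u_\nu-1$ consecutive $\nu$-visits entirely within it. The jobs of $e_b$ thus carry out at least

$$(\tau_wB-\Delta)\Gamma\ge\tau_wB\Gamma/2\ge8\Delta^2\Gamma$$

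such visits. By Lemma 4, at least half of the copies are not discarded and receive $\tau_wB/8$ or more of them. Each operation of these visits covers at least $2^{-w}B/2$ of the $B^2$ $\nu$-frames in the $(\nu-1)$-frame.

By steadiness, there is therefore an event $Q_\nu$ with $P(Q_\nu)\ge1/32$, determined by $\gamma$ and the $(\nu-1)$-frame of $t$, on which

$$E[Y_b(S)\mid\gamma,\ (\nu-1)\text{-frame of }t]\ge2^{-w}\tau_w/16=1/L_w \tag{5}$$

for all $S$ that give the frequency $\nu$.

For $b=0,\dots,s$, define

$$M_b(S_{b+1},\dots,S_s)=\max_{S_1,\dots,S_b}\Big\{\sum_{j\le b}Y_j(S)-m_{(e,S,\gamma)}\Big\}.$$

Let $\Psi_b$ be the expectation of $M_b$, averaged uniformly over its arguments. Then $\Psi_0=-m(e)$, and $\Psi_s\le0$ by (4). It remains to show that $\Psi_b\ge\Psi_{b-1}+1/64$.

Fix $\sigma=(S_{b+1},\dots,S_s)$. Divide the possible values $y$ of $S_b$ into consecutive groups of $L_w$, and fix one group. Its members correspond, in order, to the frequencies $(w,b,\cdot)$.

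Put $a_y=M_{b-1}(y,\sigma)$, and let $S(y)$ be the lexicographically first vector attaining this maximum. Let $I$ be the set of members $y$ for which $a_y$ is largest, and let $\rho$ be the fraction of the group outside $I$. These quantities are determined by $\gamma$ and by the frames of $t$ whose index precedes $(w,b,0)$.

Let $Y$ be the first nonzero value among $Y_b(S(y))$, $y\in I$, or zero if there is none. Since the $a_y$ are integers,

$$M_b(\sigma)\ge\max_ya_y+Y\ge\frac1{L_w}\sum_ya_y+\rho+Y. \tag{6}$$

Let $K_y$ be the event that $y\in I$ and that no earlier member of $I$ gives a nonzero value. If $\nu$ is the frequency of $y$, then $K_y$ and $S(y)$ are determined by $\gamma$ and the $(\nu-1)$-frame of $t$. By (5),

$$EY=\sum_yE[Y_b(S(y));K_y]\ge\frac1{L_w}\sum_yP(Q_\nu\cap K_y)\ge\frac1{32}-E\rho-P\{Y>0\}.$$

Since $P\{Y>0\}\le EY$, we obtain $E(\rho+Y)\ge1/64$. Take expectations in (6) and average over the groups and over $\sigma$. $\square$

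We use the following *standard costs*. All shared centers have the same cost, and these costs sum to $LU/s$. The same holds for the private centers.

**THEOREM 4.** *For every sufficiently large $N$ there is an instance with deterministic processing times for which*

$$z^*/LB=\Omega\big((\log N/\log\log N)^{1/4}\big).$$

*Proof.* Take one vertex $x$, one edge $e=(x,\dots,x)$, a power $s$ of $2$, and $L=s^2$, with standard costs. One machine per center gives $LB\le4sU$. By Lemma 7, every solution has $m(e)\ge s/64$ or length greater than $s^2U/128$. Hence $z^*\ge s^2U/128$.

By (3), $\log N=O(s^4\log s)$. For a prescribed $N$, take $s$ as large as possible and add jobs of length zero. $\square$

Theorems 3 and 4 determine the worst case error of the aggregate model up to a constant factor.

## 5. COMPUTATIONAL COMPLEXITY

We now show that more refined polynomial methods cannot do essentially better. The following lemma supplies the edges. Its proof combines label cover with partitions of the labels, in the manner of the set covering reduction in [4].

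**LEMMA 8.** *Let a 3-SAT formula of size $n$, a power $K\ge16$ of $2$, and an integer $s\ge\max\{\log n,K\log K\}$ be given. In time $K^{O(s)}$ one can construct a set $V$ and a family $\mathcal F_0\subseteq V^s$ with the following properties.*

*(a) If the formula is satisfiable, $V$ has a coloring with $K$ colors in which each color occupies $O(s/K)$ positions of each edge.*

*(b) Otherwise, $A^s$ contains an edge for every $A\subseteq V$ with $|A|\ge|V|/K^4$.*

*Proof.* Put $\delta=K^{-4}$, and take the instance of (A4) with error $\delta^3/K^3$. Let $\mathcal H$ be a pairwise independent family of $K^{O(1)}$ maps from the right labels to $\{1,\dots,K\}$. Affine maps over a field of characteristic $2$, truncated to $\log K$ bits, will do. Let $V$ consist of all pairs $(v,h)$ of a right vertex and a map in $\mathcal H$.

Put $\kappa=Cs/K$, with $C$ a sufficiently large absolute constant. A tuple $((v_b,h_b))_{b\le s}$ is an edge if the $v_b$ have a common neighbor $u$ with the following property: for every label $j$ of $u$, no color occurs more than $\kappa$ times among the values $h_b(\phi_{uv_b}(j))$. The edges can be enumerated within the stated time.

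For (a), take a labeling that satisfies all constraints. Color $(v,h)$ by the value of $h$ at the label of $v$.

For (b), let $a_v$ be the fraction of maps $h$ with $(v,h)\in A$. Call a label $j$ *biased at $v$* if, for some color $y$,

$$P_h\{(v,h)\in A,\ h(j)=y\}>(a_v+\delta)/K.$$

For fixed $y$, the functions $h\mapsto\mathbf 1[h(j)=y]-1/K$ are orthogonal and have squared norm at most $1/K$. By Bessel's inequality, at most $K^2/\delta^2$ labels are biased at $v$.

For a left vertex $u$, let $a_u$ be the average of $a_v$ over its neighbors. Let $b_u$ be the maximum, over its labels $j$, of the fraction of neighbors $v$ at which $\phi_{uv}(j)$ is biased. Label each $u$ by a maximizer, and each $v$ by a random biased label if it has one. The expected fraction of satisfied constraints is at least $\delta^2/K^2$ times the average of $b_u$. That average is therefore at most $\delta/K$.

The average of $a_u$ is at least $\delta$. Hence some $u$ satisfies $2a_u\ge\delta+Kb_u$. Draw $s$ independent uniform elements $(v,h)$ of $A$ with $v$ adjacent to this $u$. For a fixed label $j$ and color $y$, each satisfies $h(\phi_{uv}(j))=y$ with probability at most

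$$\frac{(a_u+\delta)/K+b_u}{a_u}\le\frac3K.$$

By (A1), more than $\kappa$ of them do so with probability at most $2^{-\kappa}\le K^{-C}$. There are $K^{O(1)}$ pairs $(j,y)$, so the sample is an edge with positive probability. $\square$

If the processing times were deterministic, a planner might escape Lemma 7 by buying many machines for a few well chosen edges. Uncertainty about the workload removes this option.

In the next theorem, the input is a list of scenarios. An algorithm *achieves ratio $\rho$* if, with probability at least $2/3$, it returns a purchase and a schedule for each scenario with expected total cost at most $\rho z^*$.

**ASSUMPTION B.** 3-SAT has no bounded-error randomized algorithm with running time $2^{(\log n)^{O(1)}}$.

**THEOREM 5.** *Under Assumption B, the following hold for acyclic shops with distributions given as lists of scenarios.*

*(a) No polynomial algorithm achieves ratio $(\log N)^{1/4}/(\log\log N)^2$ for all sufficiently large $N$.*

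*(b) For all $\varepsilon>0$ and $\rho>1$ there is a constant $\beta$ with the following property. No polynomial algorithm achieves ratio $\rho$ on all instances with $N$ sufficiently large, $ED\le\varepsilon\,LB$ and $\bar c\sqrt{\log N}\le\beta\,LB$.*

*Proof.* Apply Lemma 8 and put $L=K^2$. We may assume that $\mathcal F_0$ is nonempty, since otherwise the formula is satisfiable. Repeat each edge at least $4|\mathcal F_0|$ times, so that the size of the resulting family $\mathcal F$ is a power of $2$ and at most $8|\mathcal F_0|^2$. Identify $\mathcal F$ with a finite field, and build the shop of Section 4. The conclusions of Lemma 4 hold with probability at least $0.98$.

Introduce one equally likely scenario for each map $e\mapsto ae+b$ with $a\ne0$. Each scenario has its own copy of the jobs and private centers. In this copy, the operations meant for $(e,S,\gamma)$ are routed to $(ae+b,S,\gamma)$. When a scenario occurs, the jobs of all other scenarios have length zero. We use standard costs.

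By (3), $\log N=O(s^2K^2\log K)$. The construction takes time $2^{O(s^2K^2\log K)}$.

Suppose that the formula is satisfiable. Buy $O(Js/K)$ machines for each shared center and one for each private center. By Lemma 5, the jobs of one color can be completed in time $4U$ in every scenario. Processing the colors one after another gives

$$z^*=O(UK\log K). \tag{7}$$

Suppose that the formula is not satisfiable, and consider any purchase. If the shared centers have more than $s/128$ machines on average, its cost exceeds $LU/128$. Otherwise, at least half of the elements $e\in\mathcal F$ are *poor*, meaning that $m(e)<s/64$.

Consider an edge of $\mathcal F_0$ with $r$ repetitions. In a random scenario, the number of repetitions mapped to poor elements has mean at least $r/2$. Its variance does not exceed its mean, since any two repetitions are mapped to a uniform pair of distinct elements. By Chebyshev's inequality, the number is zero with probability at most $2/r\le1/(2|\mathcal F_0|)$.

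In at least half of the scenarios, every edge therefore has a repetition that is mapped to a poor element. In these scenarios, Lemmas 7 and 8(b) exclude a schedule of length at most $LU/128$. Consequently,

$$z^*\ge UK^2/256. \tag{8}$$

By (7) and (8), a ratio below a sufficiently small constant times $K/\log K$ decides satisfiability with bounded error.

For (a), let $K$ be the least power of $2$ that is at least $\max\{16,\log n\}$, and let $s=K\log K$. The reduction takes quasi-polynomial time, and $K\le\log N=O(K^4\log^3K)$. The ratio in (a) is thus $O(K/(\log K)^{5/4})=o(K/\log K)$.

For (b), let $K\ge2/\varepsilon$ be a constant for which the gap between (7) and (8) exceeds $\rho$. Let $s=\max\{\lceil\log n\rceil,K\log K\}$. The reduction again takes quasi-polynomial time.

If the shared centers have $\bar m$ machines on average, some center that is not discarded has at most $4\bar m/3$. Hence

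$$LB\ge\min_{\bar m>0}\Big\{\frac{K^2U\bar m}{s}+\frac{3sU}{4\bar m}\Big\}\ge KU.$$

It follows that $ED\le2U\le\varepsilon\,LB$. Since $\bar c=2K^2U/s$, we also have $\bar c\sqrt{\log N}=O(K^2\sqrt{\log K})\,LB$. $\square$

Part (b) shows that the square root in Assumption A is exact. Suppose that a polynomial heuristic were asymptotically optimal under Assumption A with $\sqrt{\log N}$ replaced by some $f(N)=o(\sqrt{\log N})$. Then, for some $\varepsilon>0$, it would achieve ratio $2$ whenever

$$N\ge1/\varepsilon,\qquad ED\le\varepsilon\,LB,\qquad \bar c\,f(N)\le\varepsilon\,LB.$$

All sufficiently large instances in (b) satisfy these inequalities, which contradicts Assumption B.

## 6. CONCLUDING REMARKS

For acyclic shops with scenario lists, and under Assumption B, the separation into an aggregate and a detailed level loses very little. No polynomial method allows a function of smaller order than $\sqrt{\log N}$ in Assumption A. None improves the worst case ratio by more than a power of $\log\log N$. The aggregate decision does have to be supplemented by reserve capacity, and Theorem 1 says how much suffices. Our constants are large, and the results concern orders of magnitude.

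Several questions remain open. Theorems 3 and 5(a) differ by a factor $(\log\log N)^{7/4}$. The negative results apply also to shops in which jobs may return to a center, but Lemmas 1 and 3 use acyclicity. We do not know whether the two thresholds are the same for such shops.

The hardness proof uses correlated processing times. For deterministic or independent data, Theorem 4 still limits the aggregate model, but a different model might do better.

Finally, our scheduling heuristic needs all processing times at the start of the second stage. The list scheduling rule in [3] works even if they become known only on completion. It would be interesting to determine the two thresholds in that setting.

## APPENDIX

**(A1) Chernoff bounds.** Let events $F_j$ and numbers $\pi_j\ge0$ satisfy $P(\bigcap_{j\in S}F_j)\le\prod_{j\in S}\pi_j$ for all $S$. Let $X=\sum_jw_j\mathbf 1[F_j]$, where $0\le w_j\le1$ and $\sum_jw_j\pi_j\le a$. Then

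$$P\{X\ge a+y\}\le e^{-y^2/(3a)}\quad(0\le y\le a),\qquad P\{X\ge y\}\le2^{-y}\quad(y\ge6a).$$

Indeed, for $t\ge0$, expanding $\prod_j(1+(e^{tw_j}-1)\mathbf 1[F_j])$ gives $Ee^{tX}\le\exp(a(e^t-1))$. The usual derivation for independent events uses only this inequality.

**(A2) Sampling without replacement** [8, Theorems 1 and 4]. Independent samples of total size $v$ are drawn from a finite set, each without replacement. A fraction $q$ of the set is marked. Then at most $(q-y)v$ marked elements are drawn with probability at most $e^{-2y^2v}$, for $y\ge0$. Here Theorem 4 of [8] is applied to the moment generating function of each sample.

**(A3) The algorithmic local lemma** [12; 7, Theorem 2.2]. Let finitely many bad events be determined by independent variables, and let $0<x<1$. Suppose that each bad event shares variables with at most $d$ others and has probability at most $x(1-x)^d$. Repeated resampling of the variables of an occurring bad event then ends with an assignment that avoids them all. The expected number of resamplings is at most $x/(1-x)$ per event. An event $F$ that shares variables with at most $d'$ bad events holds for the final assignment with probability at most $P(F)(1-x)^{-d'}$.

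**(A4) Label cover** [1;13], in the regular form of [4]. Let a 3-SAT formula of size $n$ and an error $0<\varepsilon<1/2$ be given. In time $n^{O(\log(1/\varepsilon))}$ one can construct a bipartite graph that is regular on each side, a set of labels for each side, and a map $\phi_{uv}$ from left to right labels for each adjacent pair $u,v$. The degrees and the numbers of labels are at most $\varepsilon^{-O(1)}$. A labeling satisfies the constraint $uv$ if $\phi_{uv}$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, none satisfies more than a fraction $\varepsilon$ of them.
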